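\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\cPZ}{\mathcal{PZ}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{On the Exact Difficulty of Intersection Checking with Multi-Affine Polynomial Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Intersection Checking with Multi-Affine Polynomial Zonotopes}
\institute{}
\maketitle

\begin{abstract}
Polynomial zonotopes describe non-convex sets of reachable states, and a safety proof ends by checking that such a set misses the unsafe set. Huang, Luo, Bak and Sun showed that this check is NP-hard. We find its exact complexity for multi-affine polynomial zonotopes with rational data, for every fixed unsafe set that is closed, semialgebraic over $\Q$, and neither empty nor the whole space. If all connected components of the safe set are convex, the problem is NP-complete. Otherwise it is complete for the existential theory of the reals ($\ER$), already in degree three. The second case includes a single point or a square in the plane. In degree two, the problem is NP-complete for all of these unsafe sets.

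\vspace{1em}
The same condition governs the overapproximate and split algorithm. In the first case, cyclic splitting proves disjointness with a singly exponential number of sets. In the second case, there are disjoint instances of degree three and size polynomial in $m$ that need $2^{2^m}$ sets, however the factor domain is split into boxes and whichever convex overapproximation is used.
\end{abstract}

\section{Introduction}
Reachability analysis verifies a system in two stages. It computes a set that contains all reachable states, and then it checks that this set avoids the unsafe states. Polynomial zonotopes~\cite{althoff,sparse}, the images of a unit box under polynomial maps, suit the first stage because they can follow non-convex shapes. An important subclass consists of the \emph{multi-affine} ones, in which no variable has an exponent above one. These arise, for example, from linear systems with uncertain parameters~\cite{huang,luo}.

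The second stage is expensive. Huang, Luo, Bak and Sun~\cite{huang} proved that checking for an intersection with a halfspace is NP-complete for bilinear polynomial zonotopes, and hence NP-hard in general. They also observed that a linear function on a multi-affine polynomial zonotope is optimized at a corner of the box. Halfspace checks for this class are therefore a finite search.

Unsafe sets, however, are often obstacles such as boxes or balls. Is the check still a combinatorial problem then? Or is it as hard as solving arbitrary systems of polynomial equations over the reals, that is, $\ER$-complete? The standard $\ER$-complete problems~\cite{schaefer,compendium} do not answer this. Read as intersection problems, they need either an unbounded number of dimensions or a sum of squares, which is not multi-affine. We show that the answer depends on one property of the unsafe set: whether the connected components of its complement are convex.

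\vspace{1em}
\noindent
\textbf{Motivating Example.} Consider the planar set
\begin{equation}\label{eq:example}
\cPZ=\big\{(\alpha_1-\alpha_2,\ 4\alpha_1\alpha_2)~\big|~\alpha_1,\alpha_2\in[-1,1]\big\}.
\end{equation}
No halfspace check can tell it from the triangle with vertices $(0,4)$ and $(\pm2,-4)$. Yet its points $(x,y)$ satisfy $y+x^2=(\alpha_1+\alpha_2)^2\ge0$, so a parabolic piece of the triangle is missing. A square has appeared, although no term of \eqref{eq:example} contains one. Our hardness proof hides a whole system of equations behind one such parabola, and then rests the parabola against the unsafe set.

\vspace{1em}
\noindent
\textbf{Contributions.} Fix a closed unsafe set $U\subset\R^n$ that is semialgebraic over $\Q$ and is neither empty nor $\R^n$. Call the connected components of $\R^n\setminus U$ its \emph{safe regions}. For polynomial zonotopes with rational data, we prove the following.
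\begin{itemize}
\item[$\bullet$] If all safe regions are convex, intersection checking is NP-complete for multi-affine polynomial zonotopes. In degree two it is NP-complete for every $U$ (Section~\ref{sec:np}).
\item[$\bullet$] If some safe region is not convex, intersection checking is $\ER$-complete for multi-affine polynomial zonotopes, already in degree three. This is our main result. It covers every bounded $U$ in dimension $n\ge2$ (Section~\ref{sec:er}).
\item[$\bullet$] On multi-affine inputs disjoint from $U$, the overapproximate and split algorithm with cyclic splitting needs at most exponentially many sets if all safe regions are convex. Otherwise it needs doubly exponentially many in the worst case, under every splitting rule (Section~\ref{sec:split}).
\end{itemize}

Section~\ref{sec:prelim} gives the definitions and the known results that we use.

\section{Preliminaries}
\label{sec:prelim}

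\textbf{Notation.} We write $|x|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\oplus$ for the Minkowski sum. Boxes are axis-parallel, and the unit box is $[-1,1]^p$. For a polynomial map $F$, let $\|F\|$ be the sum of the absolute values of all coefficients of all its components. Then $|F|\le\|F\|$ on the unit box, and $\|gF\|\le\|g\|\,\|F\|$ for a polynomial $g$.

\begin{definition}[Polynomial Zonotope~\cite{sparse}]
For $c\in\Q^n$, $G_D\in\Q^{n\times h}$, $G_I\in\Q^{n\times l}$ and $E\in\mathbb{Z}_{\ge0}^{r\times h}$, the associated polynomial zonotope is
\[
\cPZ=\bigg\{c+\sum_{i=1}^h\Big(\prod_{k=1}^r\alpha_k^{E(k,i)}\Big)G_D(\cdot,i)+G_I\beta~\bigg|~\alpha\in[-1,1]^r,\ \beta\in[-1,1]^l\bigg\}.
\]
The $\alpha_k$ are its dependent factors and the $\beta_j$ its independent factors.
\end{definition}

We usually write $\alpha$ for all $p=r+l$ factors, so that $\cPZ=P([-1,1]^p)$ for a polynomial map $P$. The \emph{degree} of $\cPZ$ is the total degree of $P$. We call $P$ and $\cPZ$ \emph{multi-affine} if all exponents are $0$ or $1$. \emph{Bilinear} and \emph{trilinear} mean multi-affine of degree at most two and at most three.

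\begin{definition}[Intersection Checking]\label{def:unsafe}
An unsafe set is a closed set $U\subset\R^n$ with $\emptyset\ne U\ne\R^n$ that is defined by a Boolean combination of polynomial inequalities with rational coefficients. Its safe regions are the connected components of $\R^n\setminus U$. Intersection checking with $U$ is the problem of deciding, for a polynomial zonotope $\cPZ\subset\R^n$ with data written in binary, whether $\cPZ\cap U\neq\emptyset$.
\end{definition}

The set $U$ is fixed, and constants hidden by $O(\cdot)$ may depend on it. A \emph{witness} is a point $\alpha$ of the unit box with $P(\alpha)\in U$.

\begin{example}
The set \eqref{eq:example} is bilinear. It misses $U=\{(0,-1)\}$, although its convex hull does not. It meets $U=\{(0,2)\}$, and the only witnesses are $\alpha_1=\alpha_2=\pm1/\sqrt2$.
\end{example}

The class $\ER$ consists of the problems that reduce in polynomial time to deciding an existential first-order sentence over the reals. It contains NP and is widely believed to be larger~\cite{compendium}. Intersection checking lies in $\ER$, since the existence of a witness is such a sentence. (Large exponents are expressed by repeated squaring.) We use three known facts.

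\begin{description}
\item[(F1)] It is $\ER$-complete to decide whether given rational polynomials of degree at most two in $k$ variables have a common zero in $[-1,1]^k$. See \cite[Lemma~3.9]{schaefer} and \cite[Problem~A1]{compendium}.
\item[(F2)] A set defined by a first-order formula over the reals with rational coefficients is also defined by a quantifier-free formula with rational coefficients. So is each of its finitely many connected components. If the set is nonempty, it contains a point with algebraic coordinates~\cite{bpr}.
\item[(F3)] Fix a rational polynomial $\varphi$ in $n$ variables. Given a rational map $P:\R^p\to\R^n$ of degree at most two, one can compute in polynomial time a finite subset of $\{\alpha\in\R^p\mid\varphi(P(\alpha))=0\}$ that meets every connected component. The coordinates of each point are given as rational functions of one real root of an integer polynomial~\cite[Theorem~1.2]{gp}. The sign of a polynomial of bounded degree at such a point can be found in polynomial time~\cite[Ch.~10]{bpr}.
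\end{description}

\section{When Intersection Checking is NP-Complete}
\label{sec:np}

Let $P$ be multi-affine, and let $\xi$ be a random corner of the unit box with independent coordinates and mean $\alpha$. The expectation of $P(\xi)$ is then $P(\alpha)$. This gives the classical mapping theorem~\cite{zadeh}:
\begin{equation}\label{eq:corners}
P([-1,1]^p)\subseteq\conv P(\{-1,1\}^p).
\end{equation}
For convex safe regions, \eqref{eq:corners} yields short certificates. In degree two, (F3) yields them for every unsafe set, even when all witnesses are irrational.

\begin{theorem}\label{thm:np}
Let $U$ be an unsafe set. Intersection checking with $U$ is
\begin{enumerate}
\item[(a)] NP-hard for bilinear polynomial zonotopes;
\item[(b)] in NP for multi-affine polynomial zonotopes of any degree, provided that all safe regions are convex;
\item[(c)] in NP for polynomial zonotopes of degree at most two, multi-affine or not.
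\end{enumerate}
\end{theorem}

\begin{proof}
(a) We adapt the reduction of~\cite{huang}. Fix a closed rational box $B$ with nonempty interior that misses $U$, and a rational vector $w$ such that $B+w$ meets $U$. Let $t^*$ be the least $t\ge0$ such that $B+tw$ meets $U$. It is positive, and it is algebraic by (F2).

Given a graph and an integer $\kappa\ge1$, it is NP-hard to decide whether the maximum cut size $\kappa^*$ is at least $\kappa$~\cite{gjs}. Let $\cut(\alpha)$ be the sum of $(1-\alpha_i\alpha_j)/2$ over the edges $(i,j)$. By \eqref{eq:corners}, its range on the unit box is $[0,\kappa^*]$. Compute a rational $\mu$ with $t^*\le\mu\kappa\le t^*(1+1/\kappa)$. Then $\mu(\kappa-1)<t^*$. The bilinear polynomial zonotope
\[
B\oplus\{\mu\cut(\alpha)\,w\mid\alpha_i\in[-1,1]\}
\]
meets $U$ exactly when $\mu\kappa^*\ge t^*$, that is, when $\kappa^*\ge\kappa$.

(b) The certificate is a pair of corners, possibly equal, whose images do not lie in a common safe region. By (F2), this is checked by evaluating a fixed list of polynomials. If such a pair exists, then $\cPZ$ meets $U$, because $\cPZ$ is connected. If none exists, all corner images lie in one safe region. That region is convex, so it contains $\cPZ$ by \eqref{eq:corners}.

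(c) Let $\varphi_1,\dots,\varphi_m$ be the polynomials that define $U$. Whether $\alpha\in\R^p$ is a witness depends only on the signs of
\begin{equation}\label{eq:list}
1-\alpha_i,\qquad 1+\alpha_i,\qquad \varphi_j(P(\alpha))\qquad(i\le p,\ j\le m).
\end{equation}
Suppose that the set $W$ of witnesses is nonempty. Choose $\alpha^*\in W$ at which as many of the polynomials \eqref{eq:list} as possible vanish. Let $Y\subseteq\R^p$ be the common zero set of those that vanish at $\alpha^*$, and let $Y_0$ be the component of $Y$ that contains $\alpha^*$.

The set $W\cap Y_0$ is closed in $Y_0$, since $U$ is closed. It is also open in $Y_0$. Indeed, by maximality no further polynomial in \eqref{eq:list} vanishes at a point of $W\cap Y_0$, so all signs are constant on $Y_0$ near that point. Hence $Y_0\subseteq W$.

The certificate is the list of vanishing polynomials. The verifier substitutes the listed values $\alpha_i=\pm1$ and applies (F3) to the sum of the squares of the listed $\varphi_j$. If no $\varphi_j$ is listed, it takes any one point. It accepts if one of the resulting points is a witness. For the certificate above, one of them lies in $Y_0$. \qed
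\end{proof}

\section{When Intersection Checking is $\ER$-Complete}
\label{sec:er}

The reduction has three steps. We first remove repeated factors from a cubic at the cost of a second-order error. We then encode a quadratic system in a planar trilinear polynomial zonotope that lies above a parabola. Finally, we place this set next to $U$.

\subsection{Removing Repeated Factors}

We use $4N$ factors $\alpha_{i,j}$, arranged in $N$ \emph{groups} $\alpha_{i,1},\dots,\alpha_{i,4}$. The factors of a group act as copies of one variable. Their disagreement is measured by
\[
D(\alpha)=\frac13\sum_{i=1}^N\ \sum_{1\le j<l\le4}(\alpha_{i,j}-\alpha_{i,l})^2 .
\]

\begin{example}
Let $a,a',a''$ belong to one group. Replacing $a^2$ by $aa'$ causes the error $a(a-a')$, which no multiple of $D$ can bound. The identity
\begin{equation}\label{eq:square}
a^2=(aa'+aa''-a'a'')+(a-a')(a-a'')
\end{equation}
gives a better replacement. Its error is at most $\frac12\big((a-a')^2+(a-a'')^2\big)\le\frac32D$ in absolute value.
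\end{example}

\begin{lemma}\label{lem:hat}
There is a linear operation $F\mapsto\widehat F$ on polynomial maps of degree at most three, computable in polynomial time, that fixes multi-affine maps and does not raise the degree. The map $\widehat F$ is multi-affine, $\|\widehat F\|\le7\|F\|$, and
\[
|\widehat F-F|\le5\|F\|\,D\quad\text{on the unit box.}
\]
\end{lemma}

\begin{proof}
It suffices to treat monomials with a repeated factor. First consider $a^2b$, where $b$ is $1$ or a factor other than $a$. The group of $a$ contains two distinct factors $a',a''$ different from $a$ and $b$. Fix such a choice and put $\widehat{a^2b}=(aa'+aa''-a'a'')b$. By \eqref{eq:square}, the error is at most $\frac32D$.

For $a^3$, fix two other factors $a',a''$ of its group and put
\[
\widehat{a^3}=\widehat{a^2a'}+\widehat{a^2a''}-aa'a''.
\]
This applies \eqref{eq:square} three times, so the error is at most $\frac92D$. The coefficient norm is at most $7$. \qed
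\end{proof}

\subsection{Hardness in the Plane}

The errors in Lemma~\ref{lem:hat} can be absorbed by adding a large multiple of $D$. The difficulty is that $D$ is not multi-affine. It becomes multi-affine after we subtract the square of one linear form, and the parabola will supply that square. The same parabola will also supply the quartic terms that we need.

\begin{proposition}\label{prop:plane}
Let $q$ be a rational polynomial map of degree at most two in $x\in\R^k$ with $\|q\|\le1$, and let $N=4k^2+3k$. One can compute in polynomial time a bilinear $g$ and a trilinear $f$ in $4N$ factors, which include $x_1,\dots,x_k$, such that:
\begin{enumerate}
\item[(i)] $f+g^2\ge\frac12|q(x)|^2+D$ on the unit box;
\item[(ii)] every zero $x\in[-1,1]^k$ of $q$ extends to a point of the unit box at which $f=g=D=0$;
\item[(iii)] $\|f\|+2\|g\|^2\le10^7N^6$.
\end{enumerate}
\end{proposition}

\begin{proof}
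Let $\tilde x=(x,x')\in\R^{2k}$, $Z\in\R^{2k\times2k}$ and $\omega\in\R^k$, and write $v=(\tilde x,Z,\omega)\in\R^N$. The coordinates $\omega$ are called \emph{idle}, and are needed only in Section~\ref{sec:split}. Let $L(v)$ be the affine map obtained from $q$ by replacing each $x_ix_j$ with $i\le j$ by $Z(i,j)$. Define
\[
Q=|\tilde x|^2-k,\qquad R=|Z-\tilde x\tilde x^T|^2+|L|^2,\qquad C=R-Q^2 .
\]
Both $R$ and $Q^2$ have quartic part $|\tilde x|^4$, so $C$ has degree at most three. We have $\|Q\|=3k\le N$ and $\|C\|\le16k^2+1+9k^2\le N^2$. Since $\|q\|\le1$, we also have $|q|\le|L|+|Z-\tilde x\tilde x^T|$, and therefore $|q|^2\le2R$.

Identify $v_i$ with the factor $\alpha_{i,1}$, and let
\[
t=\sum_{i=1}^N(\alpha_{i,1}+\alpha_{i,2}-\alpha_{i,3}-\alpha_{i,4}).
\]
Every $\alpha_{i,j}^2$ has coefficient one in both $D$ and $t^2$. Hence $D-t^2$ is multi-affine. With $\lambda=126N^2$, put
\[
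G=Q+\lambda t,\qquad F=C-2\lambda tQ+\lambda^2(D-t^2),\qquad g=\widehat G,\qquad f=\widehat F .
\]
Expanding $G^2$ gives
\begin{equation}\label{eq:identity}
F+G^2=R+\lambda^2D .
\end{equation}

Lemma~\ref{lem:hat} does not change $\lambda t$ or $\lambda^2(D-t^2)$. Since $\|t\|=4N$, we have $\|C-2\lambda tQ\|\le9\lambda N^2$, $\|G\|\le5\lambda N$ and $\|g\|\le11\lambda N$. On the unit box it follows that
\[
|f-F|\le45\lambda N^2D,\qquad |g^2-G^2|=|g-G|\,|g+G|\le5ND\cdot16\lambda N .
\]
These errors are linear in $\lambda$, while the last term of \eqref{eq:identity} is quadratic in $\lambda$. We obtain
\begin{equation}\label{eq:main}
f+g^2\ge R+(\lambda^2-125\lambda N^2)D\ge R+D,
\end{equation}
which proves (i).

Next take any $x\in[-1,1]^k$. Set $x_i'=\sqrt{1-x_i^2}$ and $Z=\tilde x\tilde x^T$, choose any $\omega\in[-1,1]^k$, and make the four factors of each group equal. This point lies in the unit box and satisfies $Q=t=0$ and $L=q(x)$. Hence it has
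\begin{equation}\label{eq:lift}
D=0,\qquad g=G=0,\qquad f=F=|q(x)|^2,
\end{equation}
which proves (ii).

Finally, $\|D-t^2\|\le24N^2$ gives $\|f\|\le87\lambda^2N^2$. Thus $\|f\|+2\|g\|^2\le329\lambda^2N^2\le10^7N^6$. \qed
\end{proof}

The image of the unit box under $(g,f)$ contains the origin exactly when $q$ has a zero in $[-1,1]^k$. By (F1), point membership is therefore $\ER$-hard for planar trilinear polynomial zonotopes.

\begin{remark}\label{rem:components}
Take $q_i=(x_i^2-1+\frac1{4k})/(2k)$ for $i\le k$, and set the factors of all idle groups to zero. By \eqref{eq:main}, a common zero of $f$ and $g$ in the unit box has $R=D=0$, and hence also $Q=0$. So $x_i^2=1-\frac1{4k}$ and $|x'|=\frac12$, and the zero lies in the interior of the box. All $2^k$ sign patterns of $x$ occur. Thus two multi-affine polynomials of degree at most three in $O(k^2)$ variables can have a real zero set with at least $2^k$ connected components.
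\end{remark}

\subsection{Arbitrary Unsafe Sets}

We first show that a non-convex safe region has a boundary point where a parabola can touch $U$ from the safe side.

\begin{lemma}\label{lem:touch}
Suppose that some safe region of $U$ is not convex. Then there are $u\in U$, vectors $e,\nu\in\R^n$ with $\nu\ne0$, and $\varepsilon>0$, all with algebraic entries, such that for all $s\in[-1,1]$ and $y\in\R^n$,
\begin{equation}\label{eq:touch}
u+se+y\in U\quad\Longrightarrow\quad\nu^Ty-|y|^2+\varepsilon s^2\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be a non-convex safe region and let $\delta(x)=\dist(x,U)$. Choose $a\in\Omega$ such that $S=\{b\in\Omega\mid[a,b]\subset\Omega\}$ is not all of $\Omega$. The set $S$ is open and nonempty, and $\Omega$ is connected. So some $b^*\in\Omega\setminus S$ is a limit of points of $S$. The segment $[a,b^*]$ meets $U$. Hence, for $b\in S$ close enough to $b^*$, the minimum $\delta_0$ of $\delta$ on $[a,b]$ satisfies $0<\delta_0<\min\{\delta(a),\delta(b)\}$.

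Let $d=b-a$. For a sufficiently small $\eta\in(0,\delta_0^2)$, the function
\[
\tau\mapsto\delta(a+\tau d)^2+\eta\,\tau(1-\tau)
\]
attains its minimum over $[0,1]$ at an interior point $\tau_0$. Let $u$ be a point of $U$ nearest to $a+\tau_0d$, and put $\nu=a+\tau_0d-u$. Then $|\nu|\ge\delta_0$. Let $s_0=\min\{\tau_0,1-\tau_0\}$. If $|s|\le s_0$ and $u+x\in U$, the choice of $\tau_0$ gives
\[
|\nu+sd-x|^2\ge\delta\big(a+(\tau_0+s)d\big)^2\ge|\nu|^2+\eta(2\tau_0-1)s+\eta s^2 .
\]
Taking $x=0$ and small $s$ of both signs shows that $2\nu^Td=\eta(2\tau_0-1)$. The inequality therefore simplifies to
\begin{equation}\label{eq:support}
2\nu^Tx\le|x-sd|^2-\eta s^2 .
\end{equation}

Let $d'$ be the projection of $d$ onto the hyperplane orthogonal to $\nu$. Then $|d-d'|^2=(\nu^Td)^2/|\nu|^2\le\eta^2/(4\delta_0^2)\le\eta/4$. Substituting $x=sd'+y$ in \eqref{eq:support} gives
\[
2\nu^Ty\le2|y|^2+2s^2|d-d'|^2-\eta s^2\le2|y|^2-\eta s^2/2 .
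\]
So \eqref{eq:touch} holds with $e=s_0d'$ and $\varepsilon=\eta s_0^2/4$. The conditions on $(u,e,\nu,\varepsilon)$ form a first-order formula with rational coefficients, so by (F2) they have an algebraic solution. \qed
\end{proof}

The point $u$ need not be rational, and $U$ may have no rational points at all. Rounding $u$ would destroy the exact contact. Instead, we let additional quadratic equations determine $u$ and $e$. One Newton step makes the error in $u$ quadratic in the residual of these equations, so that Proposition~\ref{prop:plane}(i) can absorb it.

\begin{lemma}\label{lem:constants}
Let $u,e\in\R^n$ have algebraic entries. There are constants $\ell$ and $K$ with the following property. Given a rational $\rho\in(0,1/K]$, one can compute in polynomial time rational polynomial maps $h:\R^\ell\to\R^\ell$ and $A,V:\R^\ell\to\R^n$, of degrees at most $2$, $3$ and $1$ respectively, such that:
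\begin{enumerate}
\item[(i)] $\|h\|\le\frac12$, and $h$ has a zero $z^*\in[-1,1]^\ell$;
\item[(ii)] $|A(z)-u|\le K\rho\,|h(z)|^2$ and $|V(z)-e|\le K\rho\,|h(z)|$ for $z\in[-1,1]^\ell$;
\item[(iii)] $\|A-A(0)\|\le K\rho$ and $\|V-V(0)\|\le K\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Q(\gamma)\subset\R$ be the field generated by the entries of $u$ and $e$. Let $\chi(X)=\sum_{j=0}^\ell\chi_jX^j$ be the minimal polynomial of $\gamma$. The point $\theta^*=(\gamma,\gamma^2,\dots,\gamma^\ell)$ is a zero of
\[
H(\theta)=\Big(\theta_2-\theta_1\theta_1,\ \dots,\ \theta_\ell-\theta_1\theta_{\ell-1},\ \chi_0+\sum_{j=1}^\ell\chi_j\theta_j\Big).
\]
The Jacobian $J$ of $H$ at $\theta^*$ is invertible. Indeed, a kernel vector $\zeta$ satisfies $\zeta_j=j\gamma^{j-1}\zeta_1$ for $j\ge2$, and then $\chi'(\gamma)\zeta_1=0$.

Every element of $\Q(\gamma)$ is the value at $\theta^*$ of a rational affine function. So we can choose rational affine maps $a(\theta)$ and $V_0(\theta)$, and a matrix $M(\theta)$ with rational affine entries, such that
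\[
a(\theta^*)=u,\qquad V_0(\theta^*)=e,\qquad M(\theta^*)=a'J^{-1},
\]
where $a'$ is the Jacobian of $a$. The map $A_0=a-MH$ has degree at most three. At $\theta^*$ its value is $u$ and its Jacobian is zero. On a neighborhood of $\theta^*$ we have $|\theta-\theta^*|=O(|H(\theta)|)$, and hence
\[
|A_0(\theta)-u|=O(|H(\theta)|^2),\qquad|V_0(\theta)-e|=O(|H(\theta)|).
\]

None of these objects depends on $\rho$. Now compute a rational $\theta^0$ with $|\theta^0-\theta^*|\le\rho$, and set
\[
h(z)=\frac{H(\theta^0+\rho z)}{K_0\rho},\qquad A(z)=A_0(\theta^0+\rho z),\qquad V(z)=V_0(\theta^0+\rho z).
\]
Since $|H(\theta^0)|=O(\rho)$, all coefficients of $H(\theta^0+\rho z)$ are $O(\rho)$. So a large integer constant $K_0$ gives (i), with $z^*=(\theta^*-\theta^0)/\rho$. For small $\rho$, all points $\theta^0+\rho z$ lie in the neighborhood above, which gives (ii). All non-constant coefficients of $A$ and $V$ are $O(\rho)$, which gives (iii). \qed
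\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:er}
Let $U$ be an unsafe set with a safe region that is not convex. Then intersection checking with $U$ is $\ER$-complete for trilinear polynomial zonotopes.
\end{theorem}

\begin{proof}
We reduce from (F1). Let $q^0(x)$ be a quadratic system in $k_0$ variables, scaled so that $\|q^0\|\le\frac12$. Take $u,e,\nu,\varepsilon$ from Lemma~\ref{lem:touch} and $\ell,K$ from Lemma~\ref{lem:constants}. Fix a rational vector $w$ with $c=\nu^Tw>0$.

Let $k=k_0+\ell$ and $N=4k^2+3k$. Let $\Lambda=\max\{10^7N^6,\Lambda_0\}$, where $\Lambda_0\ge K$ is a large integer that depends only on $U$. Apply Lemma~\ref{lem:constants} with $\rho=\Lambda^{-6}$. Then apply Proposition~\ref{prop:plane} to $q(x,z)=(q^0(x),h(z))$ to obtain $f$ and $g$. The output of the reduction is
\begin{equation}\label{eq:P}
P=\widehat\Psi,\qquad\text{where}\quad\Psi=A(z)+\Lambda^{-1}g\,V(z)+\Lambda^{-3}f\,w .
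\end{equation}
The map $P$ is rational, trilinear and computable in polynomial time.

Suppose that $q^0(x)=0$ for some $x\in[-1,1]^{k_0}$. Then $(x,z^*)$ extends to a point of the unit box with $f=g=D=0$. At this point $P=\Psi=A(z^*)=u\in U$.

For the converse, consider any point of the unit box and let $T=f+2g^2$. Proposition~\ref{prop:plane} gives
\begin{equation}\label{eq:T}
\tfrac12|q|^2+D+g^2\le T\le\Lambda,\qquad|f|\le T,\qquad\|g\|\le\Lambda .
\end{equation}
Put $s=\Lambda^{-1}g\in[-1,1]$. Then $P=u+se+y$, where
\[
y=\Lambda^{-3}fw+r,\qquad r=(A-u)+s(V-e)+(P-\Psi).
\]
By Lemma~\ref{lem:constants}(ii) and \eqref{eq:T}, we have $|A-u|\le2K\rho T$ and $|s(V-e)|\le K\rho|g||h|\le K\rho T$. By Lemma~\ref{lem:constants}(iii), $\Psi$ differs from the multi-affine map $A(0)+\Lambda^{-1}gV(0)+\Lambda^{-3}fw$ by a map of coefficient norm at most $2K\rho$. So Lemma~\ref{lem:hat} gives $|P-\Psi|\le10K\rho T$. Altogether,
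\begin{equation}\label{eq:r}
|r|=O(\Lambda^{-6}T).
\end{equation}

It follows that $|y|=O(\Lambda^{-3}T)$. Since $T\le\Lambda$, this gives $|y|^2=O(\Lambda^{-5}T)$. Writing $f=T-2g^2$, we obtain
\[
\nu^Ty-|y|^2+\varepsilon s^2\ \ge\ \big(c\Lambda^{-3}-O(\Lambda^{-5})\big)\,T+\big(\varepsilon\Lambda^{-2}-2c\Lambda^{-3}\big)\,g^2 .
\]
The hidden constant depends only on $U$, so both brackets are positive when $\Lambda_0$ is large enough. At a witness, the left side is at most zero by \eqref{eq:touch}. This forces $T=0$, and then $q^0(x)=0$ by \eqref{eq:T}. \qed
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $U\subset\R^n$ be an unsafe set. For multi-affine polynomial zonotopes, intersection checking with $U$ is NP-complete if all safe regions are convex, and $\ER$-complete otherwise. The same holds for trilinear ones. The second case includes every bounded $U$ when $n\ge2$. It also includes every convex $U$ other than a halfspace, a hyperplane, or a slab between two parallel hyperplanes.
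\end{corollary}

\begin{proof}
The classification follows from Theorems~\ref{thm:np} and~\ref{thm:er}. If $U$ is bounded and $n\ge2$, one safe region contains the exterior of a ball. Its convex hull is $\R^n$, so it is not convex.

Now suppose that $U$ and all safe regions are convex. By separation, each safe region lies in an open halfspace that misses $U$. This halfspace is connected, so it equals the region. Disjoint open halfspaces have opposite normals. Hence there are at most two safe regions, and $U$ has one of the three listed forms. \qed
\end{proof}

In dimension one, every safe region is an interval. Together with Theorem~\ref{thm:np}(c), this shows that dimension two and degree three are the least values at which the multi-affine problem can be $\ER$-hard, unless $\mathrm{NP}=\ER$.

\begin{remark}\label{rem:quartic}
If repeated factors are allowed, degree four is $\ER$-complete for every unsafe set. Choose a rational $a\notin U$ and an algebraic nearest point $u\in U$, and put $\nu=2(a-u)$. Then $u+y\in U$ implies $\nu^Ty\le|y|^2$. Define $w$, $c$, $A$ and $q$ as in the proof of Theorem~\ref{thm:er}, with $e=0$, and let $P(x,z)=A(z)+\Lambda^{-3}|q|^2w$. On the unit box $|q|\le1$, so $y=P-u$ satisfies $\nu^Ty-|y|^2\ge(c\Lambda^{-3}-O(\Lambda^{-6}))|q|^2$. Also $P=u$ wherever $q=0$. The witnesses are therefore exactly the zeros of $q$ in the unit box.
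\end{remark}

\section{The Cost of the Overapproximate and Split Algorithm}
\label{sec:split}

Corollary~\ref{cor:dichotomy} separates its two cases only if $\mathrm{NP}\ne\ER$. For the algorithm used in practice, the separation holds without any such assumption.

\subsection{Algorithm Definition}

The algorithm~\cite{bak,huang,thesis} works with boxes $B$ inside the unit box, and rewrites each $P(B)$ as a polynomial zonotope by an affine change of each factor. It overapproximates $P(B)$ by a zonotope. For this it replaces each non-constant monomial in the dependent factors by a new variable in $[-1,1]$, or in $[0,1]$ if all exponents are even. If the zonotope misses $U$, the box is discarded. Otherwise, unless a sample point is a witness, $B$ is halved along a dependent factor. \emph{Cyclic} splitting takes the dependent factors in turn.

A run that proves $\cPZ\cap U=\emptyset$ produces the following object. This remains true for any other choice of factors, split points or convex overapproximations.

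\begin{definition}[Separating Cover]
A separating cover for $P$ and $U$ is a finite family of boxes $B$ whose union is the unit box and which all satisfy $\conv P(B)\cap U=\emptyset$.
\end{definition}

\subsection{The Number of Sets}

Huang et al.~\cite{huang} proved that the overapproximations converge under cyclic splitting, so the algorithm terminates on every disjoint instance. We now bound the number of sets in terms of the input size.

\begin{theorem}\label{thm:split}
Let $U$ be an unsafe set.
\begin{enumerate}
\item[(a)] Suppose that all safe regions are convex. On a multi-affine polynomial zonotope of encoding size $L$ that misses $U$, cyclic splitting terminates after at most $2^{L^{O(1)}}$ sets.
\item[(b)] Suppose that some safe region is not convex. For every large $m$, there is a trilinear polynomial zonotope of encoding size $m^{O(1)}$, with $O(m^2)$ factors, that misses $U$ and has no separating cover with fewer than $2^{2^m}$ boxes.
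\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\delta>0$ be the least distance from a corner image to $U$. The open balls of radius $\delta$ around the corner images lie in one safe region. This region is convex, so \eqref{eq:corners} shows that every point of $\cPZ$ has distance at least $\delta$ from $U$.

By (F2), the graph of $x\mapsto\dist(x,U)$ is described by a fixed finite list of rational polynomials $\psi$. For each $x$, the value $\dist(x,U)$ is a root of some nonzero $\psi(x,\cdot)$, because otherwise nearby values would satisfy the same description. Corner images are rational points of size $L^{O(1)}$. Cauchy's root bound therefore gives $\delta\ge2^{-L^{O(1)}}$.

After each dependent factor has been halved $j$ times, a monomial in these factors has the form $\prod_i(c_i\pm2^{-j}\alpha_i)$ with $|c_i|+2^{-j}\le1$. The absolute values of its non-constant coefficients sum to
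\[
\prod_i(|c_i|+2^{-j})-\prod_i|c_i|\le p\,2^{-j}.
\]
So every point of the overapproximation is within $p\,2^{-j}\|P\|$ of a point of $\cPZ$, namely one whose dependent factors are at the center of the box. This bound is below $\delta$ for some $j=L^{O(1)}$. The recursion then has depth at most $pj$.

(b) Let $q^0$ be the system
\[
x_0-\tfrac12,\quad x_1-x_0^2,\quad\dots,\quad x_{m+1}-x_m^2,\quad x_{m+1},
\]
divided by $4(m+3)$, so that $\|q^0\|\le\frac12$. It has no zero. However, at $x_i=2^{-2^i}$ we have $|q^0(x)|\le\xi$, where $\xi=2^{-2^{m+1}}$.

Construct $P$ from $q^0$ by \eqref{eq:P}. Here $N=O(m^2)$ and $1/\rho=m^{O(1)}$. For large $m$ there are at least $n$ idle groups. Denote the factors of the $j$-th idle group by $a_{j,1},\dots,a_{j,4}$, and the $j$-th unit vector of $\R^n$ by $\mathbf{i}_j$. Our instance is
\[
P^*=P+\rho\sum_{j=1}^n(a_{j,1}-a_{j,2})(a_{j,3}-a_{j,4})\,\mathbf{i}_j .
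\]
The added term has length at most $\frac32\rho D\le\frac32\rho T$, so including it in $r$ preserves \eqref{eq:r}. Since $\Lambda$ grows with $m$, the proof of Theorem~\ref{thm:er} shows that the image of $P^*$ misses $U$ for large $m$.

For $\sigma\in[-1,1]$, let $\alpha(\sigma)$ be the point that extends $(x,z^*)$ as in \eqref{eq:lift}, with $x_i=2^{-2^i}$ and all idle factors equal to $\sigma$. There $P^*=u+\Lambda^{-3}|q^0(x)|^2w$. So, for large $m$,
\begin{equation}\label{eq:close}
|P^*(\alpha(\sigma))-u|\le\xi^2\qquad\text{for all }\sigma\in[-1,1].
\end{equation}
We show that a box of a separating cover contains only a very short part of this segment.

The operation of Lemma~\ref{lem:hat} only alters factors in the group of a repeated factor, and we never applied it to a term with a repeated idle factor. So the only terms of $P$ with two or more idle factors come from $\Lambda^{-3}\lambda^2(D-t^2)w$. In $D-t^2$, the monomials $a_{j,1}a_{j,3}$ and $a_{j,2}a_{j,3}$ have the same coefficient. Hence
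\begin{equation}\label{eq:mixed}
\frac{\partial^2P^*}{\partial a_{j,1}\partial a_{j,3}}-\frac{\partial^2P^*}{\partial a_{j,2}\partial a_{j,3}}=2\rho\,\mathbf{i}_j .
\end{equation}

Suppose that a box $B$ of the cover contains $\alpha(\sigma-\delta)$ and $\alpha(\sigma+\delta)$, where $\delta>0$. Then we can move the idle factors of $\alpha(\sigma)$ independently by $\pm\delta$ without leaving $B$. Let $y_0=P^*(\alpha(\sigma))$, and take two idle factors $a$ and $b$. Since $P^*$ is multi-affine, its average over the moves $(\delta,\delta)$ and $(-\delta,-\delta)$ of $(a,b)$ is $y_0+\delta^2\,\partial^2P^*/\partial a\partial b$. The moves $(\delta,-\delta)$ and $(-\delta,\delta)$ give $y_0-\delta^2\,\partial^2P^*/\partial a\partial b$. Averaging once more and using \eqref{eq:mixed}, we find
\[
y_0\pm\rho\delta^2\,\mathbf{i}_j\in\conv P^*(B)\qquad(j=1,\dots,n).
\]
So $\conv P^*(B)$ contains the ball of radius $\rho\delta^2/\sqrt n$ around $y_0$. It does not contain $u$, so \eqref{eq:close} gives $\delta<\xi\,n^{1/4}\rho^{-1/2}$. Covering the whole segment therefore takes at least $2^{2^{m+1}}/m^{O(1)}\ge2^{2^m}$ boxes. \qed
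\end{proof}

\section{Related Work}

Althoff~\cite{althoff} introduced polynomial zonotopes, and Kochdumper and Althoff~\cite{sparse} gave the sparse form used here. The closest earlier work is that of Huang et al.~\cite{huang}. Their NP-completeness result for bilinear polynomial zonotopes corresponds to the halfspace case of Theorem~\ref{thm:np}, and part (a) of that theorem reuses their graph encoding. Their later paper~\cite{huang25} addresses the non-monotone error and the loss of sparsity caused by splitting.

The compendium~\cite{compendium} surveys $\ER$. The class lies in PSPACE~\cite{canny}, and recent preprints place it in the counting hierarchy~\cite{meiburg,openai}. Fact (F1) directly gives $\ER$-hardness of intersection checking in degree two when the dimension is part of the input. Summing squares gives it in degree four for a halfspace, and Remark~\ref{rem:quartic} only extends this to other unsafe sets. Majumdar~\cite{majumdar} studies $\ER$-hardness for quartic forms on the sphere. None of these results concerns multi-affine maps into a fixed dimension. The lifting $Z=\tilde x\tilde x^T$ in Proposition~\ref{prop:plane} is standard, and trading a quartic for a cubic on a sphere follows an idea of Nesterov~\cite{nesterov}.

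Planar multi-affine images of boxes are known in robust control as value sets. It has long been known there that corners do not suffice for stability tests~\cite{kraus}. Ackermann~\cite{ackermann} gave a multilinear family that is unstable only near one interior parameter point, and his example already obtains squares from multi-affine data. Basu and Perrucci~\cite{bp} use Newton's identities to similar effect. They bound the number of components of one real multi-affine hypersurface in terms of its degree alone, and show that no such bound exists for three polynomials. They leave the case of two polynomials open~\cite[Sec.~2.2]{bp}. Remark~\ref{rem:components} shows that no such bound exists for two polynomials once degree three is allowed.

Vavasis~\cite{vavasis} proved that quadratic programming is in NP, which covers halfspaces in Theorem~\ref{thm:np}(c). Our proof of that part combines the algorithm of Grigoriev and Pasechnik~\cite{gp} with a standard passage from inequalities to equations~\cite[Ch.~13]{bpr}. Lemma~\ref{lem:touch} is a version of the classical fact that non-convexity of a domain can be detected by a quadric at one boundary point; see H\"ormander~\cite[Sec.~2.1]{hormander}. Chains of squares, as used in Theorem~\ref{thm:split}(b), are the usual source of doubly exponentially small gaps in polynomial optimization~\cite{bdh}.

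\section{Conclusions}

For multi-affine polynomial zonotopes and a fixed unsafe set as in Definition~\ref{def:unsafe}, the shape of the safe regions decides the difficulty of intersection checking. Convex safe regions give an NP-complete problem, and splitting proves disjointness with exponentially many sets. One non-convex safe region makes the problem $\ER$-complete in degree three and can force doubly exponentially many sets. Halfspaces are thus unusually favorable, and in the worst case a box-shaped obstacle costs the algorithm far more.

With repeated factors allowed, our results also settle degree two, every degree from four on, and degree three when some safe region is not convex. We have not treated cubics with repeated factors when all safe regions are convex.

\end{document}
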